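\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rd}{rd}

\title{The Space Complexity of Adaptive Nearest Neighbor Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits a read-only sketch of $n$ high-dimensional points needs in order to answer $q$ queries for a $(1+\epsilon)$-approximate nearest neighbor. The queries arrive in $r$ batches, and each batch may depend on earlier answers. For one batch, Indyk and Wagner showed that about $\epsilon^{-2}\log n$ bits per point suffice. We prove that once $r$ exceeds a constant, every sketch needs
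\[ \Omega\left(\epsilon^{-2}\,r^3\log\left(1+\sqrt q/r^3\right)\right) \]
bits per point. The sketch may be nonlinear and data-dependent, and may use unlimited secret randomness. We also give matching sketches. For polynomially bounded parameters and $q=n^{\Theta(1)}$, the optimal number of bits per point is $\Theta(\epsilon^{-2}r^3\log n)$ when $r\le q^{1/6-\Omega(1)}$, and $\Theta(\epsilon^{-2}\sqrt q)$ when $r\geq q^{1/6}$. We obtain the corresponding bounds for estimating the distances from each query to all data points.
\end{abstract}

\section{Introduction}

In $(1+\epsilon)$-approximate nearest neighbor search, a set $X$ of $n$ points in $\R^d$ is preprocessed so that, for a query $y$, one can name a point of $X$ whose distance from $y$ is within a factor $1+\epsilon$ of the smallest. On large data sets the points are often replaced by a compressed representation, or \emph{sketch}, which is built once and afterwards only read. Indyk and Wagner~\cite{IW18} showed that for coordinates in $\{-\Phi,\ldots,\Phi\}$ with $\Phi=n^{O(1)}$, a sketch of $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point suffices. They also studied how the size depends on the number $q$ of queries, both for this problem and for estimating all query-to-data distances. In both cases the dependence is logarithmic.

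These guarantees are for a single batch of queries, fixed before any answer is seen. They do not cover a user who refines a query after seeing its result, or an iterative algorithm that calls the search as a subroutine. For such \emph{adaptive} queries, differential privacy gives sketches that are larger by a factor $\tilde O(\sqrt q)$~\cite{DFH15,BNS16,HKM20,CSW23}. This is exponentially worse than the one-batch dependence on $q$. Table~\ref{tbl} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Bits per point & Queries \\
\hline
No compression & $O(d\log n)$ & Arbitrary \\
\cite{IW18} & $O(\epsilon^{-2}\log n\log(1/\epsilon))$ & One batch \\
Via \cite{HKM20,CSW23} & $\epsilon^{-2}\sqrt q\cdot\log^{O(1)}n$ & Fully adaptive \\
\hline
This paper & $\Theta(\epsilon^{-2}r^3\log n)$ & $r$ batches, $C\le r\le q^{1/6-\Omega(1)}$ \\
This paper & $\Theta(\epsilon^{-2}\sqrt q)$ & $r$ batches, $q^{1/6}\le r\le q$ \\
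\hline
\end{tabular}
\caption{Read-only sketches for $(1+\epsilon)$-approximate nearest neighbors. Here $q=n^{\Theta(1)}$, the parameters $d,\Phi,1/\epsilon$ are at most $n^{O(1)}$, and $C$ is a constant. Shared randomness is not counted. The lower bounds assume that $d$ is at least the stated number of bits.}
\label{tbl}
\end{table}

The known attacks do not show that this loss is necessary. Hardt and Woodruff~\cite{HW13} break any \emph{linear} sketch of the Euclidean norm with polynomially many queries, and recent work establishes a quadratic barrier for linear sketches~\cite{ACS25,CS26}. There the responder may keep state, but it sees only a linear image of its input. A nearest neighbor sketch can be any function of the data set, and its decoder sees the whole query. The $\Omega(nd)$ bound of Cherapanamjeri and Nelson~\cite{CN20} for adaptive distance estimation applies to general data structures, but does not limit the number of queries. The $\Omega(\sqrt q)$ bound for statistical queries~\cite{SU15} counts samples and uses arbitrary predicates as queries.

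\paragraph{Our results}
We determine the cost of adaptivity for arbitrary read-only sketches. We let the $q$ queries arrive in $r$ batches, so that $r=1$ is the nonadaptive case and $r=q$ is full adaptivity. Section~\ref{sec:formal} has the formal definitions. The governing quantity is
\[ \mu=\mu(q,r)=r^3\log\left(1+\frac{\sqrt q}{r^3}\right). \]
It is $\Theta(r^3\log q)$ for $r\le q^{1/6-\Omega(1)}$ and $\Theta(\sqrt q)$ for $r\geq q^{1/6}$.

\begin{theorem}\label{thm:ann}
There is a constant $C$ such that the following holds. Let $\epsilon\le1/25$, $n\geq2$, $q\geq r\geq C$ and $d\geq C(\epsilon^{-2}+\log n)$. Every sketch for the adaptive nearest-neighbors problem with failure probability at most $1/3$ uses
\[ \Omega\left(n\cdot\min\{\epsilon^{-2}\mu,\ d\}\right)\quad\text{bits,} \]
even if all points and queries lie in $\{\pm1\}^d$. For any fixed approximation factor $c>1$, the bound $\Omega(n\min\{\mu,d\})$ holds when $q\geq r\geq C$ and $d\geq C\log n$, with constants depending on $c$.
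\end{theorem}

Thus, at constant approximation, a sketch with $b\ll d$ bits per point can be broken by $O(b^2)$ queries in $O(b^{1/3})$ batches. For distance estimation the bound gains a factor $\log\Phi$.

\begin{theorem}\label{thm:dist}
Let $\epsilon\le1/25$, $q\geq r\geq C$ and $d\geq C\epsilon^{-2}$, for a sufficiently large constant $C$. Every sketch for the adaptive cross-distances problem with failure probability at most $1/3$ uses
\[ \Omega\left(n\log(2\Phi)\cdot\min\{\epsilon^{-2}\mu,\ d\}\right)\quad\text{bits.} \]
\end{theorem}

These theorems are proved in Sections~\ref{sec:ann} and~\ref{sec:dist}. Appendix~\ref{sec:upper} proves the following upper bounds.

\begin{theorem}\label{thm:upper}
Let $\Lambda=\log(2nqd\Phi/(\epsilon\delta))$ and $\nu=\min\{r^3\Lambda,\ \sqrt q+\Lambda^2\}$. With failure probability $\delta$, the adaptive nearest-neighbors problem has a sketch of $O(\epsilon^{-2}n\nu)$ bits, and the adaptive cross-distances problem has a sketch of $O(\epsilon^{-2}n\nu\log(2d\Phi))$ bits.
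\end{theorem}

In the two regimes of Table~\ref{tbl} we have $\nu=\Theta(\mu)$. There Theorem~\ref{thm:ann} is tight up to a constant factor, and so is Theorem~\ref{thm:dist} if $\Phi\geq d^{\Omega(1)}$. Between the two regimes a gap of at most $O(\log n)$ remains. Theorem~\ref{thm:upper} concerns size only: its sketches use shared random codebooks and are not time-efficient.

\paragraph{Read-only versus writable memory}
A decoder that knew the number of the current batch could use a fresh sketch for each batch, at a cost linear in $r$. Our bounds show that without such state the cost is cubic. With freely writable memory the lower bounds fail altogether: the robust streaming algorithm of Gribelyuk et al.~\cite{GLW26} can track the distance from a stored point to polynomially many adaptive queries in polylogarithmic space. The remark ending Section~\ref{sec:ann} shows that a nearest neighbor structure must write often to gain anything from writing.

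\paragraph{Our techniques}
Generate a data point from a Gaussian vector $U\in\R^k$, where $k$ is a large constant times the number of bits per point. Let $f(y)$ be the probability that the decoder returns this point on query $y$. We look for a query close to $U$ on which $f$ is hardly larger than on a random query. Nothing is known about $f$ except that it carries little information about $U$.

The attacker draws a Brownian path $u_t$ ending at $U$, and considers the Gaussian smoothing $F_t$ of $f$. If $f$ were independent of $U$, then $F_t(u_t)$ would be a martingale and we would be done. The dependence acts as a hidden drift on the path, of norm much less than $\sqrt k$. The attacker counters it with an offset that moves like a particle with momentum in the potential $F_t$. The uncancelled drift plays the role of velocity. Its kinetic energy is bounded by the information in the sketch, so conservation of energy prevents $F_t$ from rising. A gradient estimate from one query per step is accurate enough, and $O(k^2)$ steps suffice. Finally, we add friction. This keeps the offset close to a piecewise linear curve with $O(k^{1/3})$ pieces, and all queries along one piece can be asked together.

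Several ingredients come from earlier work. Steering a Doob martingale is the method of computational concentration of measure~\cite{MM19,EMM20}. The cost of those algorithms is polynomial in the inverse failure probability, which here would have to be exponential in the number of bits per point. The drift is F\"ollmer's~\cite{Fol85,Leh13}. The reweighted gradient estimate is that of Carmon et al.~\cite{CJJ23}, and cube-root depth bounds are familiar from parallel convex optimization~\cite{Nem94,CJJ23}. Our $f$ is not convex, and the energy inequality takes the place of convexity.

For the upper bounds we follow~\cite{IW18} in storing hashed surrogates that are decoded with the help of the query, and only at the scales where they are needed. We protect them in one of two ways. The first is a nested sequence of estimates, in the spirit of Nemirovski's construction~\cite{Nem94}, of which each batch exposes only one more. The second adds noise as in~\cite{DFH15,BNS16}, with an analysis of the posterior that avoids logarithmic factors on $\sqrt q$.

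\section{Formal Problem Statements}\label{sec:formal}

There are three parties. Alice holds $x_1,\ldots,x_n\in\{-\Phi,\ldots,\Phi\}^d$. She shares with Bob a random string $\mathcal R$ of unlimited length, independent of the data. She sends him a message $M$ of $B$ bits, which is the sketch.

Eve knows the data but sees neither $M$ nor $\mathcal R$. She submits at most $q$ queries from $\{-\Phi,\ldots,\Phi\}^d$ in at most $r$ batches, and sees the answers to each batch before choosing the next. Bob answers each query $y$ separately, as a function of $M$, $\mathcal R$, $y$ and fresh random coins. This is what we mean by \emph{read-only}. For every data set and every strategy of Eve, all answers must be correct with probability at least $1-\delta$. No party is computationally bounded.

\paragraph{Problem 1 -- Adaptive nearest-neighbors:}
A correct answer to $y$ is an index $i$ with $\norm{y-x_i}\le(1+\epsilon)\min_{j}\norm{y-x_j}$.

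\paragraph{Problem 2 -- Adaptive cross-distances:}
A correct answer to $y$ is a list of estimates of $\norm{y-x_1},\ldots,\norm{y-x_n}$, each within a factor $1\pm\epsilon$.

\medskip
Norms are Euclidean, $\log$ is to base 2, and mutual information is in nats. For a random vector $V$ we write $\norm V_{L^p}=(\E\norm V^p)^{1/p}$. The function $\sign$ acts on each coordinate, with $\sign0=1$.

\section{Basic Attack}\label{sec:attack}

This section describes the attack behind both lower bounds. An \emph{oracle} for $f:\{\pm1\}^k\to[0,1]$ answers a call at $y$ with an independent random bit of mean $f(y)$.

\begin{lemma}\label{lem:attack}
For every $\gamma\in(0,1)$ there are $\beta>0$ and $C$ as follows. For all $q\geq r\geq C$ and $K\geq C$ there is an integer $k$ with
\[ \max\{1/\gamma,\ \beta\min\{\mu,K\}\}\le k\le K, \]
and a randomized algorithm with the following guarantee. Let $U\sim N(0,I_k)$, let $S$ be a random variable with $I(U;S)\le\beta k$, and let $f:\{\pm1\}^k\to[0,1]$ be determined by $S$. Given $U$, the algorithm makes at most $q-1$ oracle calls in at most $r-1$ batches, and outputs $Y\in\{\pm1\}^k$ with
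\[ \E\norm{Y-\sign U}^2\le\gamma k\qquad\text{and}\qquad\E f(Y)\le\E f(Z)+\gamma. \]
Here $Z$ is uniform on $\{\pm1\}^k$ and independent of $S$.
\end{lemma}

The standard calculations in Lemmas~\ref{lem:smooth}, \ref{lem:drift} and~\ref{lem:grad} are carried out in Appendix~\ref{sec:deferred}.

\subsection{Smoothing and Drift}

\paragraph{Parameters}
We take $\tau>0$ small in terms of $\gamma$, then $\theta>0$ small in terms of $\tau$, and $\beta\le\theta^2$. In this section $O(\cdot)$ hides constants that depend only on $\tau$. Let $\lambda\geq1$ and $R$ be integers, with $R$ large in terms of $\tau$ and $\theta$. They are chosen at the end of the section. Set
\[ k=\lambda R^3,\qquad h=2^{-8\lambda}k^{-2},\qquad\eta=\theta k,\qquad\kappa=k/R. \]
The attack takes $J=\lfloor(1-\tau)/h\rfloor$ steps. Write $t_j=jh$ and $\sigma_j=\sqrt{1-t_j}$.

\paragraph{Smoothing}
Extend $f$ to $\R^k$ by $f(y)=f(\sign y)$, and let $F_t(v)$ be the mean of $f$ under $N(v,(1-t)I_k)$. Note that $\E F_0(0)=\E f(Z)$.

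\begin{lemma}\label{lem:smooth}
For $t\le1-\tau$ we have $\partial_tF_t+\frac12\operatorname{tr}\nabla^2F_t=0$, and the tensors $\nabla F_t$, $\nabla^2F_t$, $\nabla^3F_t$ have Hilbert--Schmidt norm $O(1)$ at every point.
\end{lemma}

\paragraph{Drift}
The attacker samples a Brownian bridge $(u_t)_{t\in[0,1]}$ from $0$ to $U$. Unconditionally, $u$ is a standard Brownian motion. For the analysis, let $\F_t$ be generated by $S$ and $(u_s)_{s\le t}$, and put $m_t=\E[U-u_t\mid\F_t]/(1-t)$.

\begin{lemma}\label{lem:drift}
On $[0,1-\tau]$, the process $m_t$ is an $\F_t$-martingale, $W_t=u_t-\int_0^tm_s\,ds$ is an $\F_t$-Brownian motion, and $\E\norm{m_t}^2\le2\theta^2k/\tau$.
\end{lemma}

\subsection{The Algorithm}

The attacker maintains an offset $z_j$ and a momentum $p_j$. Her position is $v_j=u_{t_j}+z_j$, and we write $\nabla_j=\nabla F_{t_j}(v_j)$.

\paragraph{Algorithm Attack:}
\begin{enumerate}
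\item Sample $u$. Set $z_0=p_0=0$ and $a=0$.
\item Submit one batch. For every $j$ with $a\le j<\min\{a+1/(hR),J\}$, predict the offset as $\bar z_j=z_a-(j-a)hp_a$, draw a fresh $Z_j\sim N(0,I_k)$, and call the oracle at $u_{t_j}+\bar z_j+\sigma_jZ_j$. Let $A_j$ be the answer.
\item Go through these $j$ in order. Let $\zeta_j=(z_j-\bar z_j)/\sigma_j$. If $\norm{\zeta_j}^2>\lambda$, abandon the rest of the batch. Otherwise perform \emph{step $j$}:
\begin{gather*}
g_j=A_j\,e^{\ip{\zeta_j,Z_j}-\norm{\zeta_j}^2/2}\,(Z_j-\zeta_j)/\sigma_j,\\
p_{j+1}=p_j+h\eta g_j,\qquad z_{j+1}=z_j-hp_j-h\kappa g_j.
\end{gather*}
\item If fewer than $J$ steps have been performed, let $a$ be the first step not yet performed and return to item 2. Otherwise output $Y'=v_J+\sigma_JZ'$ for a fresh $Z'\sim N(0,I_k)$.
\end{enumerate}
Every batch performs at least one step, because $\zeta_a=0$.

\paragraph{Dependence on the past}
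Realize $A_j$ by comparing the value of $f$ with a uniform variable $V_j\in[0,1]$, and let $\omega_j=(Z_j,V_j)$ be the pair used in step $j$. The decision to abandon is made without looking at this pair, and abandoned calls affect nothing. So we may regard the $\omega_j$ as i.i.d.\ and independent of $(S,u)$.

We use two filtrations. Let $\HH_j$ be generated by $S$, the whole path $u$, and $\omega_0,\ldots,\omega_{j-1}$. Also adjoin all the $\omega_j$ to $\F_0$, which changes neither $m_t$ nor Lemma~\ref{lem:drift}. A batch involves future values of $u$, but steps $0,\ldots,j$ use none after time $t_j$. Hence $z_{j+1}$ and $p_{j+1}$ are $\F_{t_j}$-measurable.

\begin{lemma}\label{lem:grad}
$\E[g_j\mid\HH_j]=\nabla_j$, and $\E[\ip{g_j,x}^4\mid\HH_j]^{1/2}=O(1/(h\lambda k^2))$ for every unit vector $x$. Consequently $\norm{g_j}_{L^4}^2=O(1/(h\lambda k))$.
\end{lemma}

\subsection{Energy}

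\begin{lemma}\label{lem:energy}
For every $j\le J$,
\begin{equation}\label{eq:energy}
\E F_{t_j}(v_j)+\frac{\E\norm{p_j}^2}{4\eta}+\kappa h\sum_{i<j}\E\norm{\nabla_i}^2\ \le\ \E f(Z)+\tau.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ is clear. The terms on the left are nonnegative and the right side is at most 2, so~\eqref{eq:energy} implies $\E\norm{p_j}^2\le8\theta k\le k$. We analyze step $j$ under this bound.

Write $z_{j+1}-z_j=w'+w''$, where $w'=-h\kappa g_j$ and $w''=-hp_j$. Since $\kappa^2/(\lambda k^2)=R/k$, Lemma~\ref{lem:grad} gives
\[ \E[w'w'^\top\mid\HH_j]\preceq O(hR/k)\,I_k,\qquad\norm{w'}_{L^4}=O(\sqrt{hR}). \]
Also $\norm{w''}_{L^2}\le h\sqrt k$. As $h\le k^{-2}$ and $k\geq R^3$, each of $\sqrt{hR}$, $\sqrt h$ and $h\sqrt k$ is at most $1/(R\sqrt k)$.

\emph{Moving the offset.} Expand $F_{t_j}(v_j+w')$ around $v_j$. The linear term has mean $-h\kappa\E\norm{\nabla_j}^2$. The matrix $\E[w'w'^\top\mid\HH_j]$ has Hilbert--Schmidt norm $O(hR/\sqrt k)$, so by Lemma~\ref{lem:smooth} the quadratic term has mean $O(hR/\sqrt k)=O(h/\sqrt R)$. The remainder has mean $O((hR)^{3/2})=O(h/R^{3/2})$. Adding $w''$ changes the value further by
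\[ \ip{\nabla_j,w''}+O\big((\norm{w'}+\norm{w''})\norm{w''}\big), \]
and this error term has mean $O(h/R)$. Therefore
\begin{equation}\label{eq:kick}
\E\big[F_{t_j}(u_{t_j}+z_{j+1})-F_{t_j}(v_j)\big]=-h\E\ip{\nabla_j,p_j}-h\kappa\E\norm{\nabla_j}^2+O(h/\sqrt R).
\end{equation}

\emph{Moving the path.} For $s\in[t_j,t_{j+1}]$ let $D_s=\nabla F_s(u_s+z_{j+1})$. Recall that $z_{j+1}$ is $\F_{t_j}$-measurable. By It\^o's formula and Lemmas~\ref{lem:smooth} and~\ref{lem:drift},
\[ \E\big[F_{t_{j+1}}(v_{j+1})-F_{t_j}(u_{t_j}+z_{j+1})\big]=\int_{t_j}^{t_{j+1}}\E\ip{D_s,m_s}\,ds. \]
Each partial derivative of $F$ satisfies the same heat equation as $F$, so $dD_s=\nabla^2F_s\,(dW_s+m_s\,ds)$. By the It\^o isometry, $\norm{D_s-D_{t_j}}_{L^2}=O(\sqrt h+h\sqrt k)$. Moreover $\norm{D_{t_j}-\nabla_j}=O(\norm{w'}+\norm{w''})$. Hence $\norm{D_s-\nabla_j}_{L^2}=O(1/(R\sqrt k))$. Since $\norm{m_s}_{L^2}=O(\sqrt k)$ and $\E\ip{\nabla_j,m_s}=\E\ip{\nabla_j,m_{t_j}}$, we obtain
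\begin{equation}\label{eq:flow}
\E\big[F_{t_{j+1}}(v_{j+1})-F_{t_j}(u_{t_j}+z_{j+1})\big]=h\E\ip{\nabla_j,m_{t_j}}+O(h/R).
\end{equation}

\emph{Moving the momentum.} Let $T_j=\E[\norm{p_j}^2-2\ip{p_j,m_{t_j}}]/(2\eta)$. Because $p_{j+1}$ is $\F_{t_j}$-measurable and $m$ is a martingale, $\E\ip{p_{j+1},m_{t_{j+1}}}=\E\ip{p_{j+1},m_{t_j}}$. So, by Lemma~\ref{lem:grad},
\begin{equation}\label{eq:mom}
T_{j+1}-T_j=h\E\ip{\nabla_j,p_j-m_{t_j}}+\tfrac12h^2\eta\,\E\norm{g_j}^2=h\E\ip{\nabla_j,p_j-m_{t_j}}+O(h\theta).
\end{equation}

When we add \eqref{eq:kick}, \eqref{eq:flow} and~\eqref{eq:mom}, the inner products cancel. Summing over steps $0,\ldots,j$ gives
\[ \E F_{t_{j+1}}(v_{j+1})+T_{j+1}+\kappa h\sum_{i\le j}\E\norm{\nabla_i}^2\le\E f(Z)+O(\theta+R^{-1/2}). \]
Finally, $2\ip{p,m}\le\frac12\norm p^2+2\norm m^2$ and Lemma~\ref{lem:drift} give $T_{j+1}\geq\E\norm{p_{j+1}}^2/(4\eta)-2\theta/\tau$. For small $\theta$ and large $R$, the errors total at most $\tau$.
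\end{proof}

\subsection{Number of Batches}

\begin{lemma}\label{lem:batches}
The expected number of batches is $O(R)$.
\end{lemma}

\begin{proof}
At most $R+1$ batches run to their end, so it suffices to count the abandoned ones. For a batch that performs steps $a,\ldots,a'-1$, define
\[ P=\max_{a\le j\le a'}\Big\lVert h\sum_{a\le i<j}g_i\Big\rVert. \]
The error of its prediction at $a'$ is
\[ z_{a'}-\bar z_{a'}=-h\sum_{a\le i<a'}(p_i-p_a)-h\kappa\sum_{a\le i<a'}g_i, \]
which has norm at most $(\eta/R+\kappa)P\le2kP/R$. If the batch is abandoned, the square of this norm exceeds $\tau\lambda$, and hence $P^2>\tau/(4Rk)$.

Now write $g_i=\nabla_i+(g_i-\nabla_i)$. We bound the first part by Cauchy--Schwarz, using that a batch has at most $1/(hR)$ steps. The second part is a martingale difference sequence, and the batch containing step $i$ is determined by $\HH_i$. So Doob's $L^2$ inequality applies within each batch. This gives
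\[ \E\sum_{\text{batches}}P^2\le\frac{2h}{R}\sum_{i<J}\E\norm{\nabla_i}^2+8h^2\sum_{i<J}\E\norm{g_i}^2\le\frac4{R\kappa}+O(1/k)=O(1/k), \]
by Lemmas~\ref{lem:energy} and~\ref{lem:grad}. Dividing by $\tau/(4Rk)$ completes the proof.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:attack}.}
Lemma~\ref{lem:energy} gives $\E f(Y')=\E F_{t_J}(v_J)\le\E f(Z)+\tau$. Next, $z_J=-h\sum_{j<J}p_j-(\kappa/\eta)p_J$, and $\kappa\le\eta$ for large $R$. So $\norm{z_J}_{L^2}\le2\sqrt{8\theta k}$. Since $Y'-U=z_J+(u_{t_J}-u_1+\sigma_JZ')$ and $\sigma_J^2\le2\tau$,
\[ \E\norm{Y'-U}^2\le64\theta k+8\tau k\le9\tau k. \]
In a coordinate where $Y'$ and $U$ differ in sign, either $U$ has magnitude at most $\tau^{1/3}$ or $Y'-U$ has magnitude at least $\tau^{1/3}$. The expected number of such coordinates is at most $10\tau^{1/3}k$.

By Lemma~\ref{lem:batches} there is $C_1=C_1(\tau)\geq1$ such that the attack needs more than $C_1R$ batches with probability at most $\tau$. In that case we stop and output an arbitrary $Y$. Otherwise we output $Y=\sign Y'$. Then
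\[ \E f(Y)\le\E f(Z)+2\tau,\qquad\E\norm{Y-\sign U}^2\le4(10\tau^{1/3}+\tau)k, \]
as required for small $\tau$. The number of calls is at most $C_1/h\le C_12^{10\lambda}R^6$.

It remains to choose $R$ and $\lambda$. Let $R=\lfloor c_1\min\{r,q^{1/6},K^{1/3}\}\rfloor$, and let $\lambda$ be the largest integer with $C_12^{10\lambda}R^6\le q/2$ and $\lambda R^3\le K$. For small $c_1$ we have $\lambda\geq1$ and $2C_1R\le r$. For large $C$, the integer $R$ is as large as needed, and $k\geq1/\gamma$.

If the minimum defining $R$ is not $r$, then $k\geq R^3=\Omega(\min\{\sqrt q,K\})$, which suffices because $\mu\le2\sqrt q$. If it is $r$, then by maximality of $\lambda$, either $k\geq K/2$ or $2^{10(\lambda+1)}>q/r^6$. In the latter case $\lambda=\Omega(\log(1+\sqrt q/r^3))$, so $k=\Omega(\mu)$. \qed

\section{Approximate Nearest Neighbor Search}\label{sec:ann}

We now prove Theorem~\ref{thm:ann}. From here on, constants in $O(\sqrt\gamma)$ and $O(1/k)$ are absolute.

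\paragraph{Encoding}
To gain the factor $\epsilon^{-2}$, we hide that many independent Gaussian vectors in each point. Let $L$ be the largest power of two with $\sqrt L\le1/(25\epsilon)$, and let $\chi_1,\ldots,\chi_L\in\{\pm1\}^L$ be the columns of a Hadamard matrix. A $k\times L$ standard Gaussian matrix $G$ gives the point $\sign G\in\{\pm1\}^{kL}$. It also gives $L$ independent standard Gaussian vectors $G\chi_l/\sqrt L$, which together determine $G$.

Fix $l$, and let $U=G\chi_l/\sqrt L$ and $w=(\sign G)\chi_l/\sqrt L$. The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Hence for every coordinate $a$,
\begin{equation}\label{eq:corr}
\E w_a^2=1,\qquad\E[w_a\sign U_a]=\sqrt L\cdot\tfrac2\pi\arcsin(1/\sqrt L)\geq\tfrac2\pi.
\end{equation}

\begin{claim}\label{clm:corr}
Let $k,U,Y$ be as in Lemma~\ref{lem:attack}, and let $w\in\R^k$ be random. Suppose that, conditionally on some random index, the pairs $(w_a,U_a)$ are i.i.d.\ with $\E w_a^2\le2$ and $\E[w_a\sign U_a]\geq2/\pi$. Then $\ip{w,Y}\geq k/2$ with probability $1-O(\sqrt\gamma)$.
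\end{claim}

\begin{proof}
By Chebyshev's inequality, $\ip{w,\sign U}\geq0.6k$ with probability $1-O(1/k)$, and $1/k\le\gamma$. By Cauchy--Schwarz, $\E|\ip{w,Y-\sign U}|\le\sqrt{2\gamma}\,k$. Now apply Markov's inequality.
\end{proof}

We also use the chain rule in the following form. If the data are generated from independent vectors $U_1,\ldots,U_T$, then
\begin{equation}\label{eq:chain}
\sum_{t\le T}I(U_t;M,\mathcal R,U_1,\ldots,U_{t-1})=I(U_1,\ldots,U_T;M\mid\mathcal R)\le B\ln2.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:ann}.}
Let $c=1+\epsilon$ and let $\gamma$ be a small constant. Take $k$ from Lemma~\ref{lem:attack} with $K=d/(9c^2L)$. We assume $n$ is even; a spare point can be given its own tag below and then ignored.

Group the indices into pairs. Give each pair a \emph{tag} in $\{\pm1\}^{\lceil d/2\rceil}$, so that distinct tags differ in at least $d/8$ coordinates. Random tags do this, since $d\geq C\log n$. The point $x_i$ consists of its tag, the matrix $\sign G_i$ for an independent $k\times L$ Gaussian matrix $G_i$, and ones in the remaining coordinates. Bob's guarantee holds for each value of the $G_i$, so we may let Eve know them.

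Eve picks $(i,l)$ uniformly at random and sets $U=G_i\chi_l/\sqrt L$. Let $i'$ be the partner of $i$. For $V\in\{\pm1\}^k$, let $y(V)$ be $x_i$ with $\sign G_i$ replaced by $V\chi_l^\top$. Let $f(V)$ be the probability, over Bob's fresh coins, that he answers $i$ on $y(V)$. This function is determined by $S=(M,\mathcal R,i,l)$, and $I(U;S)\le B/(nL)$ by~\eqref{eq:chain}. The query $y(V)$ is the same for $i$ and for $i'$, so $\E f(Z)\le1/2$.

Suppose that $B\le\beta nLk$. Eve runs the attack of Lemma~\ref{lem:attack}, with Bob as the oracle, and then asks $y=y(Y)$ in one last batch. Bob answers $i$ with probability at most $1/2+\gamma$.

We show that $i$ is most likely the only correct answer. We have $\norm{y-x_i}^2\le4kL$. Points with a different tag are at squared distance at least $d/2>4c^2kL$, so they are incorrect. For the partner, put $w=(\sign G_i-\sign G_{i'})\chi_l/\sqrt L$. By~\eqref{eq:corr} and Claim~\ref{clm:corr}, with probability $1-O(\sqrt\gamma)$,
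\begin{equation}\label{eq:gap}
\norm{y-x_{i'}}^2-\norm{y-x_i}^2=2\sqrt L\ip{w,Y}\geq k\sqrt L.
\end{equation}
Since $k\sqrt L\geq25\epsilon kL>3\epsilon\norm{y-x_i}^2$, the partner is then incorrect too. So Bob errs with probability at least $1/2-O(\sqrt\gamma)\geq0.4$, a contradiction. Hence $B>\beta nLk=\Omega(n\min\{\epsilon^{-2}\mu,d\})$.

For a fixed factor $c>1$, use the same construction with $L=1$ and $\gamma<c^{-4}$. Then $\norm{y-x_i}^2=\norm{Y-\sign U}^2\le\sqrt\gamma\,k$ with probability at least $1-\sqrt\gamma$, while~\eqref{eq:gap} gives $\norm{y-x_{i'}}^2\geq k$. The rest is unchanged. \qed

\paragraph{Remark}
Suppose that Bob may rewrite his $B$-bit memory, but on at most $W$ of $q$ fully adaptive queries. If $q/(W+1)$ exceeds a large constant, then
\[ B=\Omega\left(n\min\left\{\epsilon^{-2}\sqrt{q/(W+1)},\ d\right\}\right). \]
To see this, Eve divides her queries equally among $100(W+1)$ phases, and runs the above attack in each phase with a fresh pair $(i,l)$. Some phase contains a write with probability at most $0.01$. The memory at the start of that phase has $B$ bits, so~\eqref{eq:chain} applies to it. If $B$ were smaller than claimed, a read-only decoder with this memory would err with probability at least $0.4$. Bob agrees with that decoder unless he writes.

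\section{Distance Estimation}\label{sec:dist}

For Theorem~\ref{thm:dist} we place an independent copy of the encoding at every scale, and let the query cancel the larger scales. This use of scales is standard in augmented indexing arguments, including the one in~\cite{IW18}.

\paragraph{Proof of Theorem~\ref{thm:dist}.}
Keep $L$ and $\chi_l$ from Section~\ref{sec:ann}. Take $k$ from Lemma~\ref{lem:attack} with $K=d/L$ and a small constant $\gamma$. Let $H=\lfloor\log(\Phi+1)\rfloor$. For independent $k\times L$ Gaussian matrices $G_{i,j}$, set
\[ x_i=\sum_{j=0}^{H-1}2^j\sign G_{i,j}, \]
padded with zeros. Eve picks $(i,j,l)$ uniformly at random, sets $U=G_{i,j}\chi_l/\sqrt L$, and uses the queries
\[ y(V)=\sum_{j'>j}2^{j'}\sign G_{i,j'}+2^jV\chi_l^\top,\qquad V\in\{\pm1\}^k. \]
All coordinates are integers of magnitude at most $2^H-1\le\Phi$.

Let $\xi=\sum_{j'\le j}2^{j'-j}\sign G_{i,j'}$ and $w=\xi\chi_l/\sqrt L$. Then
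\[ Q(V):=4^{-j}\norm{x_i-y(V)}^2=\norm\xi^2+kL-2\sqrt L\ip{w,V}. \]
Given $j$, the entries of $\xi$ are i.i.d., centered and bounded by 2, with variance at most $4/3$. Let $A=\E[\norm\xi^2\mid j]+kL$, so that $A\le3kL$. By Chebyshev's inequality, $\norm\xi^2+kL$ is within $0.05k\sqrt L$ of $A$ with probability $1-O(1/k)$.

Let $f(V)$ be the probability that Bob's estimate $E$ of $\norm{x_i-y(V)}$ satisfies $4^{-j}E^2\le A-k\sqrt L/2$. This function is determined by $S=(M,\mathcal R,i,j,l,(G_{i,j'})_{j'>j})$. Order the vectors $G_{i,j}\chi_l/\sqrt L$ by decreasing $j$. Then~\eqref{eq:chain} gives $I(U;S)\le B/(nHL)$.

Suppose that $B\le\beta nHLk$, and let $Y$ be the output of Lemma~\ref{lem:attack}. The square of a correct estimate has relative error at most $3\epsilon$, and $3\epsilon A\le0.36k\sqrt L$. We compare two queries.
\begin{itemize}
\item For an independent uniform $Z$ we have $\E\ip{w,Z}^2\le2k$. So $Q(Z)\geq A-0.1k\sqrt L$ with probability $1-O(1/k)$. A correct estimate is then above the threshold, which gives $\E f(Z)\le1/3+O(1/k)$.
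\item The lower scales are independent of $U$, so Claim~\ref{clm:corr} applies to $w$ by~\eqref{eq:corr}. So $Q(Y)\le A-0.9k\sqrt L$ with probability $1-O(\sqrt\gamma)$. A correct estimate is then below the threshold, which gives $\E f(Y)\geq2/3-O(\sqrt\gamma)$.
\end{itemize}
For small $\gamma$ this contradicts $\E f(Y)\le\E f(Z)+\gamma$. Hence $B>\beta nHLk$, which is the stated bound. \qed

\appendix

\section{Deferred Proofs from Section~\ref{sec:attack}}\label{sec:deferred}

In this appendix $Z$ denotes a standard Gaussian vector in $\R^k$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The equation is the backward heat equation. Let $\sigma=\sqrt{1-t}$. Differentiating the Gaussian density gives $\nabla^jF_t(v)=\sigma^{-j}\E[f(v+\sigma Z)\mathrm{He}_j(Z)]$, where $\mathrm{He}_j$ is the $j$th Hermite tensor. For a symmetric tensor $T$ of Hilbert--Schmidt norm 1 we have $\E\ip{T,\mathrm{He}_j(Z)}^2=j!$. As $|f|\le1$, Cauchy--Schwarz gives $\norm{\nabla^jF_t(v)}_{\mathrm{HS}}\le\sqrt{j!}\,\tau^{-j/2}$.
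\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Given $\F_t$ and $U$, the rest of the path is a bridge from $u_t$ to $U$. So for $t\le s<1$ we have $\E[u_s-u_t\mid\F_t]=(s-t)m_t$. It follows that $\E[m_s\mid\F_t]=m_t$, and then that $W$ is a continuous martingale. Its quadratic variation is that of $u$, so it is a Brownian motion by L\'evy's characterization.

The vector $V=(U-u_t)/\sqrt{1-t}$ is standard Gaussian and independent of $(u_s)_{s\le t}$. A distribution with mean $x$ has relative entropy at least $\norm x^2/2$ with respect to $N(0,I_k)$. Hence
\[ (1-t)\E\norm{m_t}^2=\E\norm{\E[V\mid\F_t]}^2\le2I(V;S\mid(u_s)_{s\le t})\le2I(u;S)=2I(U;S)\le2\theta^2k.\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Condition on $\HH_j$. This fixes $\zeta=\zeta_j$, with $\norm\zeta^2\le\lambda$. The factor $e^{\ip{\zeta,Z}-\norm\zeta^2/2}$ is the density of $N(\zeta,I_k)$ relative to $N(0,I_k)$. So the conditional mean of $g_j$ is $\E[f(v_j+\sigma_jZ)Z]/\sigma_j=\nabla_j$. The fourth power of this factor is $e^{6\norm\zeta^2}$ times the relative density of $N(4\zeta,I_k)$. So
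\[ \E[\ip{g_j,x}^4\mid\HH_j]\le\tau^{-2}e^{6\lambda}\,\E\ip{Z+3\zeta,x}^4=O(e^{8\lambda}). \]
Now use $e^{4\lambda}\le2^{8\lambda}/\lambda=1/(h\lambda k^2)$. The last statement follows from $\norm g^4\le k\sum_ag_a^4$.
\end{proof}

\section{Matching Sketches}\label{sec:upper}

This appendix proves Theorem~\ref{thm:upper}. Both sketches are built from independent components, which we call \emph{probes}. Write $w=(y-x)/\rho$, where $x$ is a data point and $y$ is a query.
\begin{itemize}
\item A \emph{ball probe} is built for $x$ and a radius $\rho$. On input $y$ it estimates $\min\{\norm w^2,1\}$.
\item An \emph{edge probe} is built for $x$ and a unit vector $e$. An input $(y,\rho)$ is legal if $\rho\geq\max\{\norm{y-x},1/2\}$, and the probe then estimates $\ip{e,w}$.
\end{itemize}

\begin{lemma}\label{lem:probe}
For every $\alpha\in(0,1)$ and constant $C_0$, each kind of probe has a read-only implementation with $O(\alpha^{-2}\nu)$ bits and the following guarantee. For any $q$ legal inputs chosen adaptively in $r$ batches, all answers have additive error at most $\alpha$, except with probability $e^{-C_0\Lambda}$.
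\end{lemma}

We call $\alpha$ the \emph{accuracy} of the probe. The next three subsections prove the lemma.

\subsection{Noisy Surrogates}

We use the Poisson representation of~\cite{LE18}. Let $m\geq\Lambda$ be an integer, and let $\varphi$ be the standard Gaussian density on $\R^d$. The shared randomness contains a unit-intensity Poisson process on $\R^d\times(0,\infty)$, whose points carry independent uniform labels of $3m$ bits.

To encode a vector $z$, Alice finds the point $(\tilde z,t)$ that minimizes $t/\varphi(\tilde z-z)$, and sends its label. By the mapping theorem for Poisson processes, $G=\tilde z-z$ is standard Gaussian and the minimum is a standard exponential variable. Given Alice's point, the others form a Poisson process of intensity at most 1.

Given a hint $z'$, Bob searches for the label in the region $\{(v,t):t\le e^m\varphi(v-z')\}$. This region has volume $e^m$, so a wrong point matches with probability at most $e^m8^{-m}\le e^{-m}$. Let $D=\norm{\tilde z-z'}^2-\norm G^2$. Alice's point lies in the region whenever $D\le m$ and her minimum is at most $e^{m/2}$.

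\paragraph{Ball probes}
Alice encodes $z=\sqrt m\,x/\rho$ and also sends $\norm G^2$. Bob uses the hint $z'=\sqrt m\,y/\rho$. He computes $\min\{D/m,1\}$ if he finds the label, and takes the value 1 otherwise. In either case, barring the failures above, he obtains
\begin{equation}\label{eq:ball}
\min\big\{\norm w^2-2\ip{G,w}/\sqrt m,\ 1\big\}.
\end{equation}

\paragraph{Edge probes}
Alice encodes $z=\sqrt m\,e/2$ and also sends $\ip{\tilde z,x}$. With the hint $0$ we have $D=m/4+\sqrt m\ip{G,e}$, so Bob recovers $\tilde z$ except with probability $e^{-\Omega(m)}$. He obtains
\begin{equation}\label{eq:edge}
2\ip{\tilde z,w}/\sqrt m=\ip{e,w}+2\ip{G,w}/\sqrt m.
\end{equation}

We call~\eqref{eq:ball} and~\eqref{eq:edge} the \emph{raw values}. The scalars are sent to precision $2^{-m}$. Except with probability $e^{-\Omega(m)}$, they fit in $O(m+\log(2d\Phi))=O(m)$ bits. Thus, on any input that depends on the Poisson process only through $G$, Bob computes the raw value to within $O(2^{-m})$, except with probability $e^{-\Omega(m)}$.

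\begin{claim}\label{clm:raw}
Let $\alpha'\le1$, $\sqrt m\geq4s/\alpha'$ and $|\ip{G,w}|\le s\norm w$. Then the raw value of a legal input is within $\alpha'$ of the true value. For a ball probe with $\norm w>2$, it equals 1.
\end{claim}

\begin{proof}
The noise term has magnitude at most $\alpha'\norm w/2$. This is at most $\alpha'$ if $\norm w\le2$, and less than $\norm w^2-1$ if $\norm w>2$.
\end{proof}

\subsection{Few Batches}

Let $\Delta=\alpha/(2r)$. Take $r$ independent copies of the above construction, with $s^2$ a large multiple of $\Lambda$ and $m=\lceil(8s/\Delta)^2\rceil$. This uses $O(\alpha^{-2}r^3\Lambda)$ bits. Let $E_1,\ldots,E_r$ be the values Bob computes on an input. By Claim~\ref{clm:raw}, if the input is independent of copy $i$, then $E_i$ has error at most $\Delta$, except with probability $e^{-\Omega(s^2)}$.

Bob sets $a_1=E_1$, and lets $a_i$ be the point closest to $a_{i-1}$ in the interval
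\[ [E_i-2(i-1)\Delta,\ E_i+2(i-1)\Delta]. \]
He answers $a_r$. Suppose that $E_i,\ldots,E_r$ all have error at most $\Delta$. Then $a_i$ has error at most $(2i-1)\Delta\le\alpha$. So $a_i$ lies in all later intervals, and $a_r=a_i$.

Consider the experiment in which batch $i$ is answered by $a_i$. There the inputs of batch $i$ are independent of copies $i,\ldots,r$. By a union bound, except with probability $qre^{-\Omega(s^2)}$, for every $i$ these copies are accurate on all of batch $i$. On this event the real interaction coincides with the experiment, and all its answers have error at most $\alpha$.

\subsection{Full Adaptivity}

Let $\psi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. For real $t$, let $\rd(t)$ be the random integer that equals $a$ with probability $\psi(t-a)^2$. These probabilities sum to 1, and $|\rd(t)-t|<1$.

\begin{lemma}\label{lem:round}
Let $G\sim N(0,I_d)$. In each step $t=1,\ldots,q$, an analyst who has seen the earlier answers chooses a unit vector $e_t$ and reals $c_t,c_t'$ with $|c_t|\le1/s$, and receives $\rd(c_t\ip{G,e_t}+c_t')$. Let $A\geq\ln(2q)$ be an integer, and let $s^2\geq C(\sqrt q+A^2)$ for a large constant $C$. Then $\max_t|\ip{G,e_t}|\le s$ with probability $1-O(e^{-A})$.
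\end{lemma}

\begin{proof}
Fix the analyst's coins. Let $P_t$ be the posterior of $G$ after $t$ answers, and let $\bar G_t$ be its mean, which is a martingale. Since $\psi^2$ is log-concave, $P_t$ has a log-concave density with respect to $N(0,I_d)$. Every such measure $P$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_P(g^2)\le2\E_P\norm{\nabla g}^2$; see~\cite{BL00}. Two standard consequences are that $\E_Pe^{\ip{x,G-\E_PG}}\le e^{\norm x^2/2}$ for all $x$, and that $\norm{\E_{P'}G-\E_PG}^2\le2\,\mathrm{KL}(P'\|P)$ for all $P'$.

\emph{One step.} Write $\psi_a(G)^2$ for the likelihood of answer $a$ in step $t$. Then $\sum_a\norm{\nabla\psi_a}^2\le\pi^2/(4s^2)$ almost everywhere. So, given the past,
\[ \E\norm{\bar G_t-\bar G_{t-1}}^2\le2\E\,\mathrm{KL}(P_t\|P_{t-1})=2\sum_a\operatorname{Ent}_{P_{t-1}}(\psi_a^2)\le\pi^2/s^2. \]
An answer of conditional probability $p$ has $\mathrm{KL}(P_t\|P_{t-1})\le\ln(1/p)$. Except with probability $2e^{-s^2/2}$, the answer is one of five integers determined by the past. So with probability $1-O(e^{-A})$, every answer has $p\geq e^{-4A}$, and every increment of $\bar G_t$ has squared norm at most $8A$.

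\emph{Epochs.} Put $b^2=8A+2\pi^2\lceil q/A\rceil/s^2$. End an epoch as soon as $\bar G_t$ is farther than $b$ from its value at the start of the epoch, or at time $q$. By Doob's inequality, an epoch leaves this ball within $\lceil q/A\rceil$ steps with conditional probability at most $1/2$. At most $A$ epochs can be longer than that. By Azuma's inequality, there are at most $T=16A$ epochs, except with probability $e^{-A}$.

Let $y_0=0,y_1,\ldots,y_T$ be the posterior means at the ends of the epochs, held constant after time $q$. Define
\[ \Psi_i=\big(\norm{y_i}^2+4b^2(T-i)\big)^{1/2},\qquad X_i=\ip{y_i/\Psi_i,\ y_{i+1}-y_i}\quad(i<T). \]
On the events above $\norm{y_{i+1}-y_i}\le2b$. Therefore $\Psi_{i+1}^2\le\Psi_i^2+2\Psi_iX_i$, and so $\Psi_{i+1}\le\Psi_i+X_i$. Now $y_{i+1}-y_i$ is a conditional expectation of $G-y_i$, and $\norm{y_i/\Psi_i}\le1$. By Jensen's inequality, the conditional mean of $e^{cX_i}$ given the first $i$ epochs is at most $e^{c^2/2}$ for every real $c$. So all partial sums of the $X_i$ are at most $\sqrt{2TA}$, except with probability $e^{-A}$. Then
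\[ \max_t\norm{\bar G_t}\le2b\sqrt T+\sqrt{2TA}+b=O(A+\sqrt q/s)\le s/2. \]
Finally, $|\ip{G-\bar G_{t-1},e_t}|\le s/2$ for all $t$, except with probability $2qe^{-s^2/8}$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:probe}.}
The previous subsection gives the bound $O(\alpha^{-2}r^3\Lambda)$. For the other bound, let $\alpha'=1/\lceil2/\alpha\rceil$, let $A$ be a large multiple of $\lceil\Lambda\rceil$, and take $s^2=C(\sqrt q+A^2)$. Use one surrogate with $m=\lceil(4s/\alpha')^2\rceil=O(\alpha^{-2}(\sqrt q+\Lambda^2))$. Bob computes the raw value $E$ and answers $\alpha'\rd(E/\alpha')$.

First suppose that he has the exact raw values. An analyst in Lemma~\ref{lem:round} can simulate him with $e_t=w/\norm w$ (any unit vector if $w=0$). If $\norm w\le2$, the required coefficient has magnitude $2\norm w/(\alpha'\sqrt m)\le1/s$. The truncation in~\eqref{eq:ball} can be applied after rounding, because $1/\alpha'$ is an integer. If $\norm w>2$, the analyst takes $c_t=0$ and reports 1. By Claim~\ref{clm:raw}, as long as $|\ip{G,e_t}|\le s$, the simulation is faithful and the error is at most $2\alpha'\le\alpha$.

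In this idealized interaction, the inputs depend on the Poisson process only through $G$. An error $O(2^{-m})$ in $E$ changes the law of an answer by $O(2^{-m}/\alpha')$ in total variation. So the real interaction can be coupled to agree with it, except with probability $qe^{-\Omega(m)}$. \qed

\subsection{Assembling the Sketches}

Each probe below is used at most once per query. From the viewpoint of one probe, Eve and the other probes together form an adversary with $r$ batches, whom we stop at the first illegal input. Inputs are legal as long as no probe has erred. So by Lemma~\ref{lem:probe} and a union bound, with probability $1-\delta$ no probe errs, and we assume this from now on. It suffices to achieve error $O(\epsilon)$ for $\epsilon=2^{-t}\le1/100$.

\paragraph{Distances}
For each point, store ball probes of accuracy $\epsilon$ and radius $2^\ell$, for $0\le\ell\le\lceil\log(4\sqrt d\,\Phi)\rceil$. Bob finds the least $\ell$ whose probe reports at most $1/2$; the largest $\ell$ always does. If $\ell=0$, the distance is less than 1, so it is 0. Otherwise the squared distance is at least $(1/2-\epsilon)4^{\ell-1}$, and the probe gives it to within $\epsilon4^\ell$. This proves the second bound of Theorem~\ref{thm:upper}.

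\paragraph{Net tree}
For nearest neighbors, discard duplicate points. Let $N_\ell=X$ for $\ell\le0$. For $\ell>0$, let $N_\ell$ be a maximal subset of $N_{\ell-1}$ with pairwise distances at least $2^\ell$. Join each point of $N_{\ell-1}\setminus N_\ell$ to a point of $N_\ell$ at distance less than $2^\ell$. This defines a rooted tree on $X$. Every $x$ has a first ancestor $a_\ell(x)$ in $N_\ell$, possibly $x$ itself, reached by a path of length less than $2^{\ell+1}$.

Call $a\in N_\ell$ \emph{$K$-crowded at level $\ell$} if another point of $N_\ell$, its witness, lies within distance $K2^\ell$. For $K\geq2$ there are $O(n\log K)$ such pairs $(a,\ell)$. Indeed, let $g=\lceil\log K\rceil+2$. The crowded points that remain in $N_{\ell+g}$ have distinct witnesses, none of which is in $N_{\ell+g}$. So level $\ell$ contributes at most $2(|N_\ell|-|N_{\ell+g}|)$ pairs, and these terms sum to at most $2gn$.

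\paragraph{The sketch}
Let $\rho_\ell=2^\ell/\epsilon$. Alice stores the tree, the levels of its points, its squared edge lengths, and three types of probes:
\begin{enumerate}
\item For each $(4/\epsilon)$-crowded pair $(a,\ell)$, a ball probe at $a$ of radius $\rho_\ell$ and accuracy $1/100$.
\item For each $6$-crowded pair $(a,\ell)$, a ball probe at $a$ of radius $3\cdot2^\ell$ and accuracy $\epsilon$.
\item For each tree edge $(x,x')$, an edge probe at $x$ in the direction of $x'-x$, of accuracy $\epsilon$.
\end{enumerate}
The tree and the probe names take $O(\Lambda)=O(\nu)$ bits per item. The total is $O(n\nu\log(1/\epsilon)+\epsilon^{-2}n\nu)=O(\epsilon^{-2}n\nu)$ bits. Adding up random estimates along tree edges to avoid a factor $\log(1/\epsilon)$ is an idea of~\cite{IW22}.

\paragraph{Query algorithm}
Bob finds the lowest level $\ell$ at which a probe of type 1 reports at most $1/4$. If there is none, he returns the root. Otherwise let $\rho=\rho_\ell=2^{\ell+t}$. The \emph{candidates} are the points whose type 1 probe at level $\ell$ reports at most $1/2$.

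Each candidate is within distance $\rho$ of $y$, so its path to its ancestor in $N_{\ell+t}$ stays within $3\rho$ of $y$. For an edge $(x,x')$ on this path,
\[ \norm{y-x'}^2-\norm{y-x}^2=\norm{x'-x}^2-2\ip{x'-x,y-x}. \]
The edge probe with input $(y,3\rho)$ estimates this to within $6\epsilon\rho\norm{x'-x}$. Along the path these errors sum to at most $12\epsilon\rho^2$. If the candidates have more than one ancestor in $N_{\ell+t}$, then all these ancestors are 6-crowded. Their type 2 probes give their squared distances from $y$ to within $9\epsilon\rho^2$. In either case, Bob knows the squared distances of all candidates to within $O(\epsilon\rho^2)$, up to a common additive term. He returns the candidate with the smallest estimate.

\paragraph{Analysis}
Let $x^*$ be a nearest neighbor of $y$, and let $D=\norm{y-x^*}$. Suppose that level $\ell$ exists. The point that reported at most $1/4$ is within $0.51\rho$ of $y$. Hence $a=a_\ell(x^*)$ is within $D+2\epsilon\rho\le0.53\rho$ of $y$. It either equals that point or has it as a witness. So $a$ has a type 1 probe at level $\ell$, and is a candidate. The returned point therefore has squared distance at most $D^2+O(\epsilon\rho^2)$. If $D>\rho/8$, we are done.

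Otherwise $D\le\rho_{\ell-1}/4$, or level $\ell$ does not exist, in which case we put $\ell=\infty$. Consider any $j<\ell$ with $D\le\rho_j/4$. The point $a_j(x^*)$ is within $0.27\rho_j$ of $y$, so a type 1 probe for it at level $j$ would have reported at most $1/4$. Hence it is not $(4/\epsilon)$-crowded at level $j$, and in particular $a_{j+1}(x^*)=a_j(x^*)$. So all these ancestors are the same point $a$.

Bob returns this point. If $\ell=\infty$, it is the root. If $\ell<\infty$, no other point of $N_{\ell-1}$ lies within $4\rho_{\ell-1}=2\rho$ of $a$, so it is the only candidate. If $D=0$, taking $j\le0$ shows that $a=x^*$. If $D>0$, the least admissible $j$ has $\rho_j<8D$, so $\norm{a-x^*}\le2\epsilon\rho_j\le16\epsilon D$. In all cases Bob returns a $(1+O(\epsilon))$-approximate nearest neighbor. This completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
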